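\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}}
\newcommand{\lambdamax}{\lambda_{\max}}

\title{A Short Proof of Optimality Conditions for\\
Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a covariance matrix and a subset of its variables, a theorem of
d'Aspremont, Bach and El Ghaoui provides an eigenvalue test which, when passed,
certifies that the subset is globally optimal for sparse principal component
analysis. The original proof goes through the optimality conditions of two
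semidefinite programs and a perturbation expansion of eigenvalues. We prove the
full theorem from one identity between rank one matrices and the
Cauchy--Schwarz inequality. The identity handles the variables inside and
outside the subset at once. It also shows that, for a positive penalty, no
other optimal subset can overlap a certified one.
\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes a data set by its directions of
largest variance. These directions usually involve every variable, and sparse
PCA makes them easier to read by charging a price $\rho\geq0$ for each variable
used. For a covariance matrix $\Sigma$ of size $n$, this leads to the problem
\begin{equation}\label{eq:spca}
\phi(\rho)=\max_{\|z\|\leq1} f(z),
\qquad f(z)=z^T\Sigma z-\rho\Card(z),
\end{equation}
where $\Card(z)$ counts the nonzero entries of $z\in\reals^n$. Once the support
of $z$ is fixed, this is an eigenvalue problem. The difficulty is to show that
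a given support is the best among $2^n$ candidates.

\citet{elg06} bounded $\phi(\rho)$ by a semidefinite program, following ideas
of \citet{btn02}. Extending their conference paper \citep{abe07},
\citet[Theorem~6]{abe08} attached explicit dual variables for this program to a
candidate support, and obtained a sufficient condition for global optimality
that can be tested in $O(n^3)$ operations. That theorem is our subject. It is
restated without proof in the survey of \citet{zae10}, and we know of no proof
other than the original one. Later work has studied the approximation ratio of
the relaxation \citep{abe12}, necessary optimality conditions \citep{bv16}, and
certificates from other relaxations of the cardinality constrained problem
\citep{bcp20,lx20,cl26}.

Our contribution is a short and self-contained proof of the theorem. The
statement and the dual variables are those of \citet{abe08}, and the passage
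from feasible dual variables to a bound on $\phi(\rho)$ is the weak duality
argument of \citet[Theorem~4]{elg06}. What we add is the observation that the
two kinds of dual variables, which were constructed separately, are multiples
of the two squares in Brahmagupta's classical identity
\begin{equation}\label{eq:brahmagupta}
(\alpha u-\rho t)^2-\rho(u-\alpha t)^2=(\alpha^2-\rho)(u^2-\rho t^2)
\end{equation}
\citep[see, e.g.,][]{sti10}. Their feasibility can then be read off from the
sign of $\alpha^2-\rho$.

Section~\ref{sec:spca} records two elementary bounds on the objective.
Section~\ref{sec:opt} proves the identity in matrix form and deduces the
theorem. Section~\ref{sec:relax}, which the proof does not need, relates the
argument to the semidefinite relaxation and draws two further consequences.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\idm$ for the identity matrix and
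$\lambdamax$ for the largest eigenvalue. For symmetric matrices, $X\succeq Y$
means that $X-Y$ is positive semidefinite. A sparsity pattern is a set
$I\subseteq\{1,\ldots,n\}$, with complement $I^c$. It is globally optimal if it
is the support of a maximizer of~\eqref{eq:spca}. Numbered results of other
papers are cited from their arXiv versions.

\section{Sparse PCA}\label{sec:spca}
Throughout, $\Sigma=A^TA$, where $A\in\reals^{n\times n}$ has columns
$a_1,\ldots,a_n$, and
\[
B_i=a_ia_i^T-\rho\idm,\qquad i=1,\ldots,n.
\]
We need the two inequalities behind the reformulation of \eqref{eq:spca} in
\citet[Theorems~2 and~3]{elg06}. Both are instances of Cauchy--Schwarz.

First, let $w$ have support $J$ and $\|w\|\leq1$. Choose a unit vector $y$ with
$y^TAw=\|Aw\|$. Then
$w^T\Sigma w=(\sum_{i\in J}w_i\,a_i^Ty)^2\leq\sum_{i\in J}(a_i^Ty)^2$, so
\begin{equation}\label{eq:upper}
f(w)\leq\sum_{i\in J}y^TB_iy.
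\end{equation}

Second, let $x$ be a unit vector and $I$ a nonempty pattern with $a_i^Tx\neq0$
for all $i\in I$. Let $v$ be the unit vector obtained by normalizing the vector
with entries $a_i^Tx$ on $I$ and zero elsewhere. Its support is $I$, and
\begin{equation}\label{eq:lower}
v^T\Sigma v=\|Av\|^2\geq(x^TAv)^2=\sum_{i\in I}(a_i^Tx)^2.
\end{equation}

\section{Optimality Conditions}\label{sec:opt}
We first define the dual variables and show that they dominate the matrices
$B_i$. The theorem then follows by summation.

\subsection{Dual variables}
Suppose that a pattern $I$, a unit vector $x$ and a penalty $\rho\geq0$ satisfy
\begin{equation}\label{eq:interval}
\max_{i\in I^c}(a_i^Tx)^2<\rho<\min_{i\in I}(a_i^Tx)^2,
\end{equation}
where a condition over an empty set is void. Let $b_i=(\idm-xx^T)a_i$ and,
following \citet{abe08}, set
\begin{equation}\label{eq:Y}
Y_i=\begin{cases}
\dfrac{B_ixx^TB_i}{x^TB_ix} & \text{if } i\in I,\\[3ex]
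\max\left\{0,\ \rho\,\dfrac{\|a_i\|^2-\rho}{\rho-(a_i^Tx)^2}\right\}
\dfrac{b_ib_i^T}{\|b_i\|^2} & \text{if } i\in I^c.
\end{cases}
\end{equation}
If $i\in I^c$ and $b_i=0$, then $\|a_i\|^2=(a_i^Tx)^2<\rho$, so the scalar
factor vanishes and we read $Y_i=0$.

\begin{lemma}\label{lem:feas}
Under condition \eqref{eq:interval}, we have $Y_i\succeq0$ and
$Y_i\succeq B_i$ for $i=1,\ldots,n$.
\end{lemma}

\begin{proof}
Fix $i$ and drop it from the notation. Put $\alpha=a^Tx$ and
$\beta=x^TBx=\alpha^2-\rho$. By \eqref{eq:interval}, $\beta>0$ if $i\in I$ and
$\beta<0$ if $i\in I^c$. In particular $Y\succeq0$ is clear from \eqref{eq:Y}.
As in \eqref{eq:brahmagupta}, the cross terms cancel in
\[
(\alpha a-\rho x)(\alpha a-\rho x)^T-\rho\,(a-\alpha x)(a-\alpha x)^T
=\beta\,(aa^T-\rho xx^T).
\]
The two vectors on the left are $Bx$ and $b$. Dividing by $\beta$ and
subtracting $\rho(\idm-xx^T)$ gives
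\begin{equation}\label{eq:key}
B=\frac{Bxx^TB}{\beta}-\frac{\rho}{\beta}\,bb^T-\rho\,(\idm-xx^T).
\end{equation}

If $\beta>0$, the first term is $Y$ and the other two are negative
semidefinite, so $B\preceq Y$.

If $\beta<0$, the first term is negative semidefinite. When $b=0$, this gives
$B\preceq0=Y$. Otherwise $x$ and $b/\|b\|$ are orthonormal, so
$\idm-xx^T\succeq bb^T/\|b\|^2$. Since $\|b\|^2=\|a\|^2-\alpha^2$,
\[
B\preceq\rho\left(\frac{\|b\|^2}{\rho-\alpha^2}-1\right)\frac{bb^T}{\|b\|^2}
=\rho\,\frac{\|a\|^2-\rho}{\rho-\alpha^2}\,\frac{bb^T}{\|b\|^2}\preceq Y.
\qedhere
\]
\end{proof}

\subsection{Global optimality}
We can now prove the result of \citet[Theorem~6]{abe08}, writing $\rho$ for the
penalty called $\rho^*$ there.

\begin{theorem}\label{th:opt}
Let $\Sigma=A^TA$, let $I$ be a nonempty sparsity pattern and let $x$ be a unit
leading eigenvector of $\sum_{i\in I}a_ia_i^T$. Suppose that $\rho\geq0$
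satisfies \eqref{eq:interval} and that the matrices \eqref{eq:Y} satisfy
\begin{equation}\label{eq:test}
\lambdamax\left(\sum_{i=1}^nY_i\right)\leq\sigma,
\qquad\text{where}\quad\sigma=\sum_{i\in I}\left((a_i^Tx)^2-\rho\right).
\end{equation}
Then $I$ is globally optimal for problem \eqref{eq:spca}, we have
$\phi(\rho)=\sigma$, and every solution $z$ of the eigenvalue problem
\begin{equation}\label{eq:eig}
\max\left\{z^T\Sigma z:\ z_{I^c}=0,\ \|z\|=1\right\}
\end{equation}
is an optimal solution of \eqref{eq:spca}.
\end{theorem}

\begin{proof}
Let $w$ have support $J$ and $\|w\|\leq1$, and take $y$ as in \eqref{eq:upper}.
By Lemma~\ref{lem:feas} and \eqref{eq:test},
\begin{equation}\label{eq:chain}
f(w)\leq\sum_{i\in J}y^TB_iy\leq\sum_{i\in J}y^TY_iy\leq\sum_{i=1}^ny^TY_iy
\leq\lambdamax\left(\sum_{i=1}^nY_i\right)\leq\sigma.
\end{equation}
The vector $v$ in \eqref{eq:lower} has support $I$ and $f(v)\geq\sigma$. Hence
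$\phi(\rho)=\sigma$ and $I$ is globally optimal. Finally, a solution $z$ of
\eqref{eq:eig} has $z^T\Sigma z\geq v^T\Sigma v$ and $\Card(z)\leq\Card(v)$, so
it is optimal too.
\end{proof}

We took $I$ nonempty only so that \eqref{eq:eig} is feasible. For
$I=\emptyset$, we have $\sigma=0$ and \eqref{eq:chain} shows that $z=0$ is
optimal.

\section{Convex Relaxation and Consequences}\label{sec:relax}
The proof is now complete. This section explains how it relates to the original
one and what else it gives.

\subsection{Tightness of the relaxation}
\citet{abe08} obtain Theorem~\ref{th:opt} by showing that $X=xx^T$ solves the
relaxation
\begin{equation}\label{eq:sdp}
\max\left\{\sum_{i=1}^n\Tr(P_iB_i):\ \Tr X=1,\ X\succeq P_i\succeq0\right\}.
\end{equation}
This fact also follows from Lemma~\ref{lem:feas}. Under the hypotheses of the
theorem, every feasible point of \eqref{eq:sdp} satisfies
\[
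\sum_{i=1}^n\Tr(P_iB_i)\leq\sum_{i=1}^n\Tr(P_iY_i)
\leq\sum_{i=1}^n\Tr(XY_i)\leq\sigma,
\]
and the value $\sigma$ is reached at $X=xx^T$, with $P_i=X$ on $I$ and $P_i=0$
on $I^c$.

The original argument starts from the Karush--Kuhn--Tucker conditions of
\eqref{eq:sdp} (Lemmas~2 and~3 there). It finds $Y_i$ for $i\in I$ by expanding
the objective around $xx^T$ with the help of contour integrals (Proposition~4
and Appendix~A), and $Y_i$ for $i\in I^c$ by solving a second semidefinite
program (Lemma~5). Part of that work proves a necessary condition for $xx^T$ to
solve \eqref{eq:sdp} and a minimum trace property of the $Y_i$. These facts
motivate the definition \eqref{eq:Y}, but they are not part of the theorem and
we do not reprove them.

If one discards that part and uses only weak duality, two separate studies of
the matrix $M_i=B_i-B_ixx^TB_i/x^TB_ix$ remain. For $i\in I$, one needs
$M_i\preceq0$, which is the reverse Cauchy--Schwarz inequality for a form with
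one positive eigenvalue \citep{acz56}. For $i\in I^c$, one computes
$a_i^TM_ia_i$ and $a_i^TY_ia_i$, distinguishes cases by the sign of
$\|a_i\|^2-\rho$, and reduces the comparison of $Y_i$ with $M_i$ to the plane
spanned by $a_i$ and $x$. Identity \eqref{eq:key} replaces both studies by a
closed formula for $M_i$.

\subsection{Inexact eigenvectors}
We never used that $x$ is an eigenvector, and \eqref{eq:test} entered only in
the last step of \eqref{eq:chain}. So for any nonempty $I$ and any unit vector
$x$ satisfying \eqref{eq:interval},
\[
\sigma\leq f(v)\leq\phi(\rho)\leq\lambdamax\left(\sum_{i=1}^nY_i\right).
\]
The duality gap bound of \citet{abe08} therefore holds, with no error term,
when $x$ is computed only approximately.

\subsection{Other optimal patterns}
Because \eqref{eq:key} is an equality, it also tells us when ties can occur.

\begin{proposition}
Under the hypotheses of Theorem~\ref{th:opt} with $\rho>0$, every globally
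optimal pattern is either equal to $I$ or disjoint from $I$.
\end{proposition}

\begin{proof}
Let $w$ be optimal, with support $J$. Equality holds throughout
\eqref{eq:chain}, so $y^TY_jy=y^TB_jy$ for $j\in J$ and $y^TY_jy=0$ for
$j\notin J$. Suppose that some $i$ lies in $I\cap J$. By \eqref{eq:key},
\[
0=y^T(Y_i-B_i)y\geq\rho\left(1-(x^Ty)^2\right),
\]
so $y=\pm x$. Each $j\in J$ then has $x^TB_jx=x^TY_jx\geq0$, hence $j\in I$ by
\eqref{eq:interval}. Each $j\in I$ has $x^TY_jx=x^TB_jx>0$ by \eqref{eq:Y},
hence $j\in J$.
\end{proof}

Disjoint optimal patterns do occur. If $A=\idm$ and $0<\rho<1$, every singleton
$I$ gives $\sum_iY_i=(1-\rho)\idm$ and $\sigma=1-\rho$, and so passes the test.

\section{Conclusion}
The sufficient optimality condition of \citet{abe08} follows from the
decomposition \eqref{eq:key} and the Cauchy--Schwarz inequality. The sign of
$(a_i^Tx)^2-\rho$ decides which rank one term of the decomposition is kept, and
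this accounts for both formulas in \eqref{eq:Y}.

\end{document}
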